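# Near-Perfect Out-of-Sample Stochastic Dominance on Every Return Sequence, and Its Price

Claude

*Autonomous unpublished manuscript*

A data-driven model with a second-order stochastic dominance (SSD) constraint is judged by whether its realized returns dominate those of a reference portfolio. Peng and Delage observed that Wasserstein robustification makes this nearly certain only by staying close to the reference. We study how much return must be given up when the portfolio can be rebalanced at no cost. For long-only portfolios of $m$ assets with returns in a known convex body, and for any $\delta>0$, we construct a rule whose realized returns are within distance $\delta/n$ of SSD feasibility after $n$ periods, for every $n$ and on every return sequence. If returns are i.i.d. with an unknown density that is bounded above and away from zero on that body, the rule's average return converges to the optimal value of the true SSD constrained problem. The loss is of order $n^{-1/(m+2)}$ up to logarithms, and no rule improves this exponent in the worst case. No Slater condition is needed. For i.i.d. log-concave returns, fixed $m$ and horizon $T$, a total shortfall $B$ between a constant times $\log^2T$ and a constant times $\sqrt T/\log T$ has a worst-case price of $1/B$ per period, up to logarithms. The upper bounds extend to dependent, non-stationary returns whose conditional laws satisfy the same conditions, against portfolios that dominate under each of these laws with a positive premium. Without any condition on the law, a distance $o(T^{-1/2})$ can cost the whole gain over the reference.

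*Key words*: Stochastic dominance, out-of-sample feasibility, distributionally robust optimization, online portfolio selection, log-concavity, lower bounds

## 1. Introduction

An SSD constraint asks that every risk-averse expected utility maximizer prefer the chosen decision to a reference decision. Dentcheva and Ruszczyński (2003) brought such constraints into optimization. The standard example is portfolio selection. Given asset returns $\xi\sim P$, a set $\mathcal X$ of portfolios and a reference $x_0\in\mathcal X$, one seeks

$$v^*(P):=\max\big\{\mathbb E_P[\xi^\top x]\ :\ x\in\mathcal X,\ \xi^\top x\succeq_{(2)}\xi^\top x_0\big\}.\tag{1}$$

In practice $P$ is unknown and returns need not be i.i.d. Peng and Delage (2024) impose the constraint for every law in a Wasserstein ball around the data, which gives the distributionally robust SSD constrained problem (DRSSDCP). They score a solution by the distance from SSD feasibility of its out-of-sample returns. In their experiments, nearly perfect feasibility was reached only by portfolios nearly equal to the reference. They therefore settle for an "acceptable" level, namely the one attained by an independent copy of the reference. Over $n$ test periods, that distance is of order $n^{-1/2}$.

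Their finding raises a question about all methods: how much return does out-of-sample dominance cost? We address it for an investor who can rebalance, and we require the guarantee on *every* return sequence. Let $S_n$ be $n$ times the distance from SSD feasibility after $n$ periods. Then $S_n\le\delta$ means that no investor with a nondecreasing, concave, 1-Lipschitz utility is more than $\delta$ behind the reference in total.

Our contributions are the following.

- **Near-perfect feasibility is asymptotically free (Theorem 3).** For any $\delta>0$, one rule keeps $S_n\le\delta$ forever on every sequence in the known outcome set $\Xi$. It also attains $v^*(P)$ for every i.i.d. law whose density is bounded above and away from zero on $\Xi$. If in addition $x_0$ is suboptimal in (1) and does not have the best worst-case return, the realized returns eventually dominate exactly. By contrast, when $\Xi$ is a cube, the unrelaxed DRSSDCP admits only the reference at every positive radius (Proposition 1).

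- **SSD is self-robust under log-concavity (Theorem 1).** Shrinking a dominating portfolio toward the reference, at a cost $O(\kappa)$ in expected return, makes it dominate under all relative perturbations of the density of size $\kappa$. The constant is universal. This inequality replaces Slater's condition, which SSD constraints never satisfy.

- **A finite-horizon rule (Theorem 2).** For any bounded concave performance function, the rule keeps $S_n$ within a prescribed budget on every sequence. It competes with DRSSDCP solutions for all centers and radii at once, provided the ball contains the conditional laws with some room to spare.

- **Lower bounds (Theorem 4).** These hold even for rules that know $P$. They also show that the order of Peng and Delage's acceptable level is a real barrier when nothing is assumed about the law.

For fixed $m$, horizon $T$ and i.i.d. returns, the results can be summarized as follows.

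| Law of returns | Bound on $S_T$ | Worst-case price per period |
|---|---|---|
| Density bounded above and away from zero on $\Xi$ | any constant $\delta>0$ | $T^{-1/(m+2)}$, up to logarithms |
| Log-concave | $B$ with $C\log^2T\le B\le c\sqrt T/\log T$ | $1/B$, up to logarithms |
| Arbitrary | $o(\sqrt T)$ | the whole gain over the reference, asymptotically |
| Arbitrary | $C\sqrt T\log T$ | $O(T^{-1/2}\log T)$ |

Section 2 discusses related work and Section 3 sets up the model. Section 4 presents the self-robustness inequality. Sections 5 and 6 give the finite- and infinite-horizon rules, Section 7 the lower bounds, and Section 8 concludes. Proofs are in the Appendix.

**Notation:** We write $z^+=\max(z,0)$, $z^-=(-z)^+$, $[K]=\{1,\dots,K\}$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. For $a\in[0,1]$, the function $\psi_a(z):=z+a|z|$ is convex, nondecreasing and positively homogeneous. The type-1 Wasserstein distance for a given norm is $d_W$, and $\operatorname{diam}\Xi$ is the diameter of $\Xi$ in that norm.

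## 2. Literature Review

Robust dominance constraints were proposed by Dentcheva and Ruszczyński (2010). The Wasserstein version was studied by Peng and Delage (2024) and by Mei et al. (2022). Hu et al. (2012) analyze sample average approximations of a relaxed constraint, and Dai et al. (2022) give a stochastic gradient method with error of order $T^{-1/2}$. These works select one decision, and their guarantees depend on a sampling model or an ambiguity set. On the testing side, Davidson and Duclos (2013) explain why the tails obstruct the certification of dominance. Arnold et al. (2026) build sequential tests that, like our rule, place exponential weights on thresholds.

Our rules belong to online optimization with long-term constraints. Mannor et al. (2009) showed that one cannot in general compete with the best decision that is feasible in hindsight, which is why our comparators are defined through conditional laws. Under Slater's condition, Yu et al. (2017) obtain regret and violation $O(\sqrt T)$ for stochastic constraints, and Kim and Lee (2023) remove the violation. Castiglioni et al. (2022) treat stochastic and adversarial constraints together. Without Slater's condition, Sinha and Vaze (2024) reach order $\sqrt T$, up to logarithms, against comparators that are feasible in every round. Yu et al. (2026) do so for stochastic constraints, and theirs is the closest general result that we know. The last row of our table has the same order, and we do not claim that rate as new. The first two rows go below the $\sqrt T$ barrier by using the structure of SSD.

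Constant regret against a reference is known for a single mean criterion (Even-Dar et al. 2008, Sani et al. 2014), whereas SSD requires it for all concave utilities at once. Uziel and El-Yaniv (2018) treat a single CVaR constraint asymptotically.

We borrow several tools. Algorithm 1 combines Cover's (1991) mixture, analyzed as in Blum and Kalai (1999), with the multiplicative updates of Cesa-Bianchi et al. (2007) and Arora et al. (2012). Spending only accumulated slack is the principle of conservative bandits (Wu et al. 2016). Our margin is a gain–loss ratio in the sense of Bernardo and Ledoit (2000), and the proof of Theorem 1 resembles log-concave isoperimetry (Lovász and Simonovits 1993). Lower bounds from fluctuations at a degenerate constraint appear in Arlotto and Gurvich (2019).

## 3. Preliminaries

### 3.1. Decision Rules and Realized Dominance

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^m$ is compact, convex and contains $x_0$. The outcome set $\Xi$ is a compact subset of a Euclidean space. The performance $f:\mathcal X\times\Xi\to[0,1]$ is continuous, and concave in $x$.*

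**Assumption 2 (Portfolios).** *In addition, $\mathcal X$ lies in the unit simplex, $\Xi\subseteq[0,1]^m$ is convex with nonempty interior, and $f(x,\xi)=\xi^\top x$.*

Bounded returns can be brought into $[0,1]$ by a change of units. For a threshold $\eta\in\mathbb R$, let

$$g_\eta(x,\xi):=(\eta-f(x,\xi))^+-(\eta-f(x_0,\xi))^+ .$$

This function is convex in $x$ and 1-Lipschitz in $\eta$. It vanishes for $\eta\le0$ and equals $g_1$ for $\eta\ge1$. We say that $x$ *dominates under $P$* if $\mathbb E_P[g_\eta(x,\xi)]\le0$ for all $\eta$, which is the SSD constraint. At $\eta=\min_\Xi f(x_0,\cdot)$ the inequality can never be strict, so Slater's condition fails.

A *rule* chooses $x_t\in\mathcal X$ from $\xi_1,\dots,\xi_{t-1}$.

**Definition 1.** The *total shortfall* of a rule and its *regret* against $x$ are

$$S_n:=\sup_{\eta}\sum_{t\le n}g_\eta(x_t,\xi_t),\qquad R_n(x):=\sum_{t\le n}\big[f(x,\xi_t)-f(x_t,\xi_t)\big].$$

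For i.i.d. returns with law $P$ in the portfolio model, its *price* at horizon $T$ is $v^*(P)-\mathbb E\big[\frac1T\sum_{t\le T}\xi_t^\top x_t\big]$.

By Proposition 12 of Peng and Delage (2024), $S_n/n$ is their type-1 distance from SSD feasibility. In particular, $S_n=0$ means that the realized distribution dominates that of the reference. An independent copy of a nonconstant i.i.d. reference has expected shortfall of order $\sqrt n$. The threshold $\eta=1$ gives the lower bound, and the $L^1$ distance between the two empirical distribution functions gives the upper bound.

When the outcomes are random, $P_t$ denotes the conditional law of $\xi_t$ given the past. A fixed $x$ *dominates with premium $\mu$* if, almost surely and for every $t$, it dominates under $P_t$ and $\mathbb E_{P_t}[f(x,\xi)-f(x_0,\xi)]\ge\mu$.

### 3.2. Dominance with a Margin

**Definition 2.** For $\kappa\in[0,1]$, a decision $x$ is *$\kappa$-dominant under $P$* if $\mathbb E_P[\psi_\kappa(g_\eta(x,\xi))]\le0$ for all $\eta$.

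For $\kappa<1$, this says that $x$ dominates under every law whose density with respect to $P$ is proportional to a function with values in $[1-\kappa,1+\kappa]$. The margin is relative, so it can hold where Slater's condition fails. Wasserstein robustness implies such a margin, but can be far more restrictive.

**Proposition 1.** *Let $\mathcal F$ be the set of $x\in\mathcal X$ that dominate under every law on $\Xi$ within distance $\epsilon>0$ of a given law $\hat P$.*

*(a) Under Assumption 1, if $\kappa<1$ and $d_W(P,\hat P)\le\epsilon-2\kappa\operatorname{diam}\Xi$, then every $x\in\mathcal F$ is $\kappa$-dominant under $P$.*

*(b) Under Assumption 2 with $\Xi=[0,1]^m$, we have $\mathcal F=\{x_0\}$ for all $\hat P$ and $\epsilon$.*

The synthetic experiments of Peng and Delage use a cube. By (b), it is their tolerance $\phi>0$ in the constraint that allows any other solution there.

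## 4. Self-Robustness of SSD Constraints

**Definition 3.** For $\Gamma\ge1$, a law $P$ is *$\Gamma$-log-concave* if $P_0\le P\le\Gamma P_0$ for some measure $P_0$ with a log-concave density on $\mathbb R^m$.

Log-concave densities have $\Gamma=1$. A density with values in $[p_-,p_+]\subset(0,\infty)$ on a convex body has $\Gamma=p_+/p_-$.

**Theorem 1.** *Under Assumption 2, let $P$ be a $\Gamma$-log-concave law on $\Xi$. Suppose that $x$ dominates under $P$ and that $\mu:=\mathbb E_P[\xi^\top(x-x_0)]>0$. Then for every $\gamma\in[0,1]$, the portfolio $(1-\gamma)x+\gamma x_0$ is $\gamma\mu/(72\Gamma^2)$-dominant under $P$.*

Shrinking by $\gamma$ costs $\gamma\mu$ in expected return. Hence requiring margin $\kappa$ lowers the value of (1) by at most $72\Gamma^2\kappa$, in any dimension.

The slack comes from outcomes in which $x$ and $x_0$ fall on opposite sides of a threshold, because mixing the two portfolios then reduces the shortfall. The proof shows that log-concavity supplies enough slack at every threshold, however deep in the tail.

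## 5. A Rule for a Finite Horizon

### 5.1. The Algorithm

We state the algorithm for abstract constraints, because we will use three different families. Let $\mathcal Z\subseteq\mathcal X$ be compact and convex with $x_0\in\mathcal Z$. Let $h_1,\dots,h_K:\mathcal Z\times\Xi\to[-1,1]$ be continuous and convex in $x$, with $h_j(x_0,\cdot)\le0$. Given $T\ge2$, $\kappa\in(0,1]$ and $\beta\in(0,1)$, set

$$\Lambda:=1+m\log(T+1)+\log(K+1)+\log(T/\beta),\qquad\alpha:=\kappa/48 .$$

**Algorithm 1.** Start with $\nu=\min\{1,\sqrt{\Lambda/(2\alpha^2T)}\}$. At the beginning of each *phase*, set $Z_1=\dots=Z_K=0$ and let $\pi$ be uniform on $\mathcal Z$ (within its affine hull). In period $t$:

1. Play the mean $x_t$ of $\pi$, and set $w_{tj}=e^{\alpha Z_j}\big/\big(1+\sum_ie^{\alpha Z_i}\big)$.
2. Observe $\xi_t$ and form the loss $L_t(x)=\sum_jw_{tj}\,\psi_{\kappa/2}(h_j(x,\xi_t))-\nu f(x,\xi_t)$.
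3. Multiply the density of $\pi$ by $1+\alpha(L_t(x_t)-L_t(x))$ and renormalize.
4. Add $\psi_{\kappa/4}(h_j(x_t,\xi_t))$ to each $Z_j$.
5. If $\max_jZ_j\ge3\Lambda/\alpha$, halve $\nu$ and start a new phase.

The loss overstates shortfalls and understates gains. This bias absorbs the second-order errors of both learning steps.

**Proposition 2.** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) On every sequence, for all $n\le T$ and $j\in[K]$,*
$$\sum_{t\le n}\psi_{\kappa/4}(h_j(x_t,\xi_t))\le192\,\kappa^{-1}\Lambda\log_2(2T).$$

*(b) Let $x\in\mathcal Z$ satisfy $\mathbb E_{P_t}[\psi_\kappa(h_j(x,\xi))]\le0$ almost surely for all $t$ and $j$. With probability at least $1-\beta$, $R_n(x)\le\sqrt{8\Lambda T}+48\Lambda/\kappa$ for all $n\le T$.*

**Remark 1.** Each $\pi$ is log-concave, so its mean can be approximated by sampling. The proof uses $\pi$ only through the regret bound (5) for exp-concave losses. For portfolios, one can therefore substitute the online Newton step of Hazan et al. (2007), with its regret bound in place of $1+m\log(T+1)$ in $\Lambda$. The objective $f$ in Step 2 and in $R_n$ can be replaced by any other $[0,1]$-valued concave objective, such as a rescaled linear cost.

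### 5.2. Feasibility and Return

Let $\bar B:=200(m+4)\log(T+1)\log_2(2T)$.

**Theorem 2.** *Under Assumption 1, let $B\ge\bar B$. Run Algorithm 1 with $\mathcal Z=\mathcal X$, $h_j=g_{j/T}$ for $j\in[T]$, $\kappa=\bar B/B$ and $\beta=1/T$. Put $r:=\sqrt{8(m+4)T\log(T+1)}+B/8$.*

*(a) On every sequence, $S_n\le B$ for all $n\le T$.*

*(b) If $x$ is almost surely $\kappa$-dominant under every $P_t$, then $R_T(x)\le r$ with probability at least $1-1/T$.*

*(c) Under Assumption 2, let every $P_t$ be $\Gamma$-log-concave and let $x$ dominate with premium $\mu>0$. With probability at least $1-1/T$,*
$$\sum_{t\le T}\xi_t^\top(x_t-x_0)\ \ge\ \Big(1-\frac{72\Gamma^2\kappa}{\mu}\Big)^{+}\sum_{t\le T}\xi_t^\top(x-x_0)-r .$$
*If the returns are i.i.d. and $\Gamma$-log-concave and $B\le\sqrt T$, the price is at most $75\Gamma^2\bar B/B$.*

*(d) There is also a rule with $S_n\le6\sqrt{\bar BT}$ for all $n\le T$ on every sequence, such that any $x$ that almost surely dominates under every $P_t$ has $R_T(x)\le6\sqrt{\bar BT}$ with probability at least $1-1/T$.*

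By Proposition 1(a), part (b) applies to any DRSSDCP solution whose ball contains all $P_t$ with room $2\kappa\operatorname{diam}\Xi$. The rule needs neither the center nor the radius, and (a) still holds if the ball is wrong.

Averaging gives a guarantee for the static data-driven problem.

**Corollary 1.** *Under Assumption 2, run the rule of Theorem 2(a) on $T$ i.i.d. observations from any law $P$ on $\Xi$, and let $\hat x=\frac1T\sum_tx_t$. With probability at least $1-1/T$, $\sup_\eta\mathbb E_P[g_\eta(\hat x,\xi)]\le2B/T$. If $P$ is $\Gamma$-log-concave and $B\le\sqrt T$, the expected suboptimality of $\hat x$ in (1) is at most $75\Gamma^2\bar B/B$.*

## 6. An Arbitrarily Small Shortfall over an Infinite Horizon

A fixed portfolio has bounded $S_n$ on all sequences only if it does at least as well as the reference in every state. This is the most conservative case of the DRSSDCP, with infinite radius. Our main result shows that rebalancing combines such protection with the return of problem (1).

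**Theorem 3.** *Under Assumption 2, for every $\delta>0$ there is a rule, depending only on $\mathcal X$, $x_0$, $\Xi$ and $\delta$, with the following properties.*

*(a) On every sequence in $\Xi$, $S_n\le\delta$ for all $n$.*

*(b) Suppose that all $P_t$ have densities on $\Xi$ with values in a fixed interval $[p_-,p_+]\subset(0,\infty)$, and that $x$ dominates with premium $\mu>0$. Then there are a constant $C$ and an integrable random variable $N$ such that, almost surely,*
$$R_n(x)\le N+C\,n^{1-1/(m+2)}\log^5(n+1)\qquad\text{for all }n.$$

*(c) Under the hypotheses of (b), if $\max_{x'\in\mathcal X}\min_{\xi\in\Xi}\xi^\top x'>\min_{\xi\in\Xi}\xi^\top x_0$, then almost surely $S_n=0$ for all large $n$.*

*(d) If the returns are i.i.d. with a density in $[p_-,p_+]$ on $\Xi$, then $\frac1n\sum_{t\le n}\xi_t^\top x_t\to v^*(P)$ almost surely, and the price at horizon $n$ is $O(n^{-1/(m+2)}\log^5n)$.*

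We now describe the rule. Let $y_0:=\min_\Xi\xi^\top x_0$ and $\mathcal Z:=\{x\in\mathcal X:\min_\Xi\xi^\top x\ge y_0\}$. We measure thresholds from this floor and write $G_\ell:=g_{y_0+\ell}$. On $\mathcal Z$, only $\ell\in[0,1]$ matters, and $|G_\ell|\le\ell$.

Let $\bar x\in\mathcal X$ maximize the worst-case return, with value $y_0+s$, and choose $\bar x=x_0$ if $s=0$. Then $G_\ell(\bar x,\xi)\le\chi(\ell)$, where $\chi(\ell):=(\ell-s)^+$ if $s>0$ and $\chi:=0$ if $s=0$.

Time is divided into epochs $k=1,2,\dots$ of lengths $T_k=2^k$. Put

$$\lambda_k:=T_k^{-1/(m+2)},\qquad\kappa_k:=\min\{1,k^5\lambda_k\},\qquad\omega_k:=\kappa_k/k^3 .$$

In epoch $k$, run a new copy of Algorithm 1 on $\mathcal Z$ with horizon $T_k$, margin $\kappa_k$ and $\beta=8^{-k}$. Its constraints are $G_\ell/\ell$ for $\ell=j/T_k^2$, $j\in[T_k^2]$. Call its decisions $z_t$, and let $B_k$ be the bound in Proposition 2(a). Define

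$$b_k(\ell):=B_k\ell+\frac2{T_k}+\omega_kT_k\chi(\ell),\qquad W_k(\ell):=\delta-\sum_{t\text{ before epoch }k}G_\ell(x_t,\xi_t).$$

Here $b_k$ bounds the shortfall that the epoch can cause at full exposure, and $W_k$ is the available slack. The rule plays

$$x_t=(1-\theta_k)x_0+\theta_k\big[(1-\omega_k)z_t+\omega_k\bar x\big],\qquad\theta_k:=\min\Big\{1,\ \min_{\ell\in[0,1]}\frac{W_k(\ell)}{(k+1)^2\,b_k(\ell)}\Big\}.\tag{2}$$

Each epoch thus risks only a small fraction of the slack. Thresholds within $\lambda_k$ of the floor can lose very little, and all others accumulate slack. This drives the exposure $\theta_k$ up to one.

**Remark 2.** The law must be related to $\Xi$ in some way. Let $\Xi=[0,1]^2$, let $\mathcal X$ be the simplex, $x_0=(0,1)$, and $P$ uniform on $[\frac34,1]\times[\frac14,\frac12]$. No slack ever accumulates at $\eta=\frac14$, yet the outcome $(0,1)$ remains possible. Any rule satisfying (a) must therefore keep weight at least $\frac14-\delta$ on the inferior asset. Theorem 2 has no such support requirement, since its budget is larger.

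## 7. Lower Bounds

The following bounds apply to every rule with $\mathbb E[S_T]\le B$ under $P$. The rule may be randomized and may know both $P$ and $T$. All instances satisfy Assumption 2 with $\Xi=[0,1]^m$ and have i.i.d. returns.

**Theorem 4.**

*(a) For each $m\ge2$ there is an instance with density in $[\frac12,\frac32]$ on $\Xi$ such that, for every fixed $B>0$, the price is at least $c\,T^{-1/(m+2)}$ for all large $T$, where $c=c(m,B)>0$.*

*(b) There is a universal $c>0$ such that, for all large $T$ and $1\le B\le c\sqrt T/\log T$, some log-concave instance with two assets has price at least $c/(B\log^3T)$.*

*(c) There is an instance with two assets and three outcomes in which every such rule earns at most a fraction $4(B/\sqrt T)^{1/2}$ of the optimal expected gain over the reference.*

Part (a) matches Theorem 3, and part (b) matches Theorem 2(c) for fixed $m$, both up to logarithms. Part (c) and Theorem 2(d) place the distribution-free barrier at distance $T^{-1/2}$, up to a logarithm.

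## 8. Concluding Remarks

With rebalancing, near-perfect out-of-sample dominance need not be expensive. It can be guaranteed on every path, and under the density conditions above its price vanishes at a rate that is optimal up to logarithms. Distributional assumptions are needed only for the return guarantee.

The analysis has limits. Returns are bounded, transaction costs are ignored, and the comparator must dominate under each conditional law. Our constants are large, and we have not tested the rules numerically. We also do not know whether the factor $m$ in Theorem 2(c) is necessary.

## Appendix A: Proofs

Besides the Azuma–Hoeffding inequality, we use two classical facts. By Prékopa's (1973) theorem, integrating a log-concave function over some of its variables gives a log-concave function. By Ville's inequality, a nonnegative supermartingale started at 1 ever exceeds $1/\beta$ with probability at most $\beta$.

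### A.1. Proof of Proposition 1

(a) Fix $\eta$, and let $Q$ be the law proportional to $(1+\kappa\operatorname{sign}g_\eta(x,\cdot))P$. Then $Q\ge\frac{1-\kappa}{1+\kappa}P\ge(1-2\kappa)P$, so $d_W(Q,P)\le2\kappa\operatorname{diam}\Xi$. Thus $Q$ lies in the ball. The inequality $\mathbb E_Q[g_\eta]\le0$ is equivalent to $\mathbb E_P[\psi_\kappa(g_\eta)]\le0$.

(b) If $x\ne x_0$, choose $j$ with $x_j<x_{0j}$, and take $0<\tau\le x_{0j}$. Let $Q$ be the law of a vector that equals $(\tau/x_{0j})e_j$ with probability $\tau$, and otherwise equals $(1-\tau)\xi+\tau\mathbf 1$ with $\xi\sim\hat P$. Under $Q$ the reference always returns at least $\tau$, while $x$ returns less with positive probability. So $\mathbb E_Q[g_\tau]>0$. Finally, $d_W(Q,\hat P)\le2\tau\operatorname{diam}\Xi\le\epsilon$ for small $\tau$. □

### A.2. Proof of Theorem 1

Write $Y=\xi^\top x_0$, $D=\xi^\top(x-x_0)$ and $X_u=Y+uD\in[0,1]$ for $u\in[0,1]$. By continuity it suffices to treat $\eta\in(0,1)$. Define

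$$A(u)=\mathbb E[D^+;X_u<\eta],\qquad\bar A(u)=\mathbb E[D^+;X_u\ge\eta],\qquad J(u)=\mathbb E[D^-;X_u<\eta].$$

The function $A$ is nonincreasing, while $\bar A$ and $J$ are nondecreasing. Hence $G(\theta):=\int_0^\theta A$ is concave and $L(\theta):=\int_0^\theta J$ is convex. We have

$$g_\eta(x_0+\theta(x-x_0),\xi)=-\int_0^\theta D\,\mathbf 1\{X_u<\eta\}\,du.\tag{3}$$

This variable has mean $L(\theta)-G(\theta)$ and mean absolute value $L(\theta)+G(\theta)$. Dominance gives $L(1)\le G(1)$.

**Step 1.** We show that, for $0\le u_1\le u_2\le1$,

$$A(u_1)-A(u_2)\ge\frac1{2\Gamma^2}\int_{u_1}^{u_2}A(u)\bar A(u)\,du.\tag{4}$$

A subscript $0$ indicates integration against $P_0$, whose mass is at most one. The vectors $x_0$ and $x-x_0\neq0$ are linearly independent, because their coordinates sum to $1$ and $0$. So $(Y,D)$ has a log-concave density $p$ under $P_0$. By Prékopa's theorem,

$$q_u(z):=\int_0^\infty v^2\,p(z-uv,v)\,dv$$

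is log-concave in $z$. It is the density of $X_u$ under the measure $(D^+)^2P_0$. Substituting $y=\eta-uv$ and applying Fubini's theorem,

$$A(u_1)-A(u_2)\ge\mathbb E_0[D^+;X_{u_1}<\eta\le X_{u_2}]=\int_{u_1}^{u_2}q_u(\eta)\,du .$$

Since $A\le\Gamma A_0$ and $\bar A\le\Gamma\bar A_0$, it is enough to prove $q_u(\eta)\ge\frac12A_0(u)\bar A_0(u)$.

Fix $u$ and assume that this product is positive. Then $q_u$ has mass on both sides of $\eta$, so it is continuous at $\eta$. Put $\sigma^2=\mathbb E_0[(D^+)^2]$ and $b=\mathbb E_0[D^+]=A_0+\bar A_0$, so that $b\le\sigma$.

Suppose first that $\mathbb E_0[(D^+)^2;X_u\ge\eta]\le\sigma^2/2$. The function

$$F(z,v):=\mathbb E_0\big[((D-v)^+)^2;X_u\ge z\big]$$

is jointly log-concave, again by Prékopa's theorem. Minkowski's inequality gives $\sqrt{F(0,b/4)}\ge\sigma-b/4\ge3\sigma/4$. Hence $F(0,b/4)\ge\sigma^2/2\ge F(\eta,0)$, and so $F\ge F(\eta,0)$ on the segment from $(\eta,0)$ to $(0,b/4)$.

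For $v\ge0$ we have $((D-v)^+)^2\le(D^+)^2-2vD^++v^2$. Therefore, for $\tau\in(0,1)$,

$$0\le F\big((1-\tau)\eta,\tfrac{\tau b}4\big)-F(\eta,0)\le\int_{(1-\tau)\eta}^\eta q_u(z)\,dz-\frac{\tau b}2\bar A_0+\frac{\tau^2b^2}{16}.$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\eta\,q_u(\eta)\ge\frac b2\bar A_0\ge\frac12A_0\bar A_0$.

In the remaining case, $\mathbb E_0[(D^+)^2;X_u\le\eta]\le\sigma^2/2$. The same argument, with the event $\{X_u\le z\}$ and the point $(1,b/4)$, gives $(1-\eta)q_u(\eta)\ge\frac b2A_0\ge\frac12A_0\bar A_0$. This proves (4).

**Step 2.** Let $c:=\mu/(36\Gamma^2)$. We show that $L(\frac12)\le(1-c)G(\frac12)$.

If $\bar A(\frac12)\le\mu/2$, then for $u\le\frac12$,

$$A(u)-J(u)\ge\mathbb E[D^+]-\frac\mu2-\mathbb E[D^-]=\frac\mu2\ge\frac\mu2A(u).$$

Integrating over $[0,\frac12]$ gives the claim.

Otherwise $\bar A>\mu/2$ on $[\frac12,1]$. Put $a=\mu/(4\Gamma^2)\le\frac14$. For $u\in[\frac12,1]$, inequality (4) and the monotonicity of $A$ give $A(\frac12)-A(u)\ge a(u-\frac12)A(u)$. Since $1/(1+z)\le1-\frac89z$ on $[0,\frac18]$,

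$$A(u)\le A(\tfrac12)\big(1-\tfrac89a(u-\tfrac12)\big).$$

Integrating, and using $\frac12A(\frac12)\le G(\frac12)$, we get $G(1)-G(\frac12)\le(1-\frac29a)G(\frac12)$. Hence

$$L(\tfrac12)\le\tfrac12L(1)\le\tfrac12G(1)\le(1-\tfrac a9)G(\tfrac12)=(1-c)G(\tfrac12).$$

**Step 3.** For $\theta\le\frac12$ we have $L(\theta)\le2\theta L(\frac12)$ and $G(\theta)\ge2\theta G(\frac12)$, so $G(\theta)-L(\theta)\ge cG(\theta)$. For $\theta\ge\frac12$, the function $G-L$ is concave and nonnegative at $1$, so

$$G(\theta)-L(\theta)\ge2(1-\theta)\,c\,G(\tfrac12)\ge(1-\theta)\,c\,G(\theta).$$

In both cases $L\le G$ and $G-L\ge\frac12(1-\theta)c\,(G+L)$. Taking $\theta=1-\gamma$ completes the proof. □

### A.3. Proof of Proposition 2

Consider the first $n$ periods of one phase. Until further notice, sums and regrets refer to these periods. Put $\Delta_t(x)=L_t(x_t)-L_t(x)$. This function is concave in $x$, and $|\Delta_t|\le3$.

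**The decision step.** Since $x_t$ is the mean of $\pi$, Jensen's inequality gives $\int\Delta_t\,d\pi\le0$. Hence the uniform average of $V(z):=\prod_t(1+\alpha\Delta_t(z))$ over $\mathcal Z$ is at most one.

Fix $x\in\mathcal Z$ and $\tau=1/(T+1)$. The factors are positive and concave, so $V\ge(1-\tau)^nV(x)\ge V(x)/e$ on the set $(1-\tau)x+\tau\mathcal Z$. This set has relative volume at least $\tau^m$. Therefore

$$\sum_t\log(1+\alpha\Delta_t(x))\le1+m\log(T+1).\tag{5}$$

Let $a_t(x)=\sum_jw_{tj}|h_j(x,\xi_t)|\le1$. The constraint part of $\Delta_t(x)$ is bounded in absolute value both by $2$ and by $\frac32(a_t(x_t)+a_t(x))$. Thus $\Delta_t(x)^2\le6a_t(x_t)+6a_t(x)+2\nu^2$.

Define $y_t(x):=\sum_jw_{tj}\psi_{5\kappa/8}(h_j(x,\xi_t))$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ and $6\alpha=\kappa/8$, inequality (5) yields

$$\sum_{t,j}w_{tj}\psi_{3\kappa/8}(h_j(x_t,\xi_t))+\nu R(x)\le\sum_ty_t(x)+2\alpha\nu^2n+\frac{1+m\log(T+1)}\alpha .$$

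**The threshold step.** The increment $z_j=\psi_{\kappa/4}(h_j(x_t,\xi_t))$ satisfies $z_j^2\le2|h_j(x_t,\xi_t)|$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the potential $\log(1+\sum_je^{\alpha Z_j})$ grows in period $t$ by at most

$$\alpha\sum_jw_{tj}(z_j+\alpha z_j^2)\le\alpha\sum_jw_{tj}\psi_{3\kappa/8}(h_j(x_t,\xi_t)).$$

The potential starts at $\log(K+1)$ and is at least $\alpha Z^*$, where $Z^*:=(\max_jZ_j)^+$. With $C:=\Lambda/\alpha\ge48$, the two steps combine to give

$$Z^*+\nu R(x)\le\sum_ty_t(x)+2\alpha\nu^2n+C-\frac{\log(T/\beta)}\alpha.\tag{6}$$

**Part (a).** Take $x=x_0$ in (6). Since $y_t(x_0)\le0$ and $R(x_0)\ge-T$, we get $Z^*\le2\nu T+C$. A phase can therefore end only if $\nu\ge C/T$. As $\nu$ starts at most at $1$ and is halved each time, there are at most $\log_2(2T)$ phases. Within a phase, $Z^*\le3C+\frac54\le4C$. Summing over phases gives (a).

**Part (b).** The weights $w_{tj}$ are determined by the past, and $y_t(x)^2\le3a_t(x)$. Since $5\kappa/8+3\alpha\le\kappa$,

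$$\mathbb E_{P_t}\big[e^{\alpha y_t(x)}\big]\le1+\alpha\,\mathbb E_{P_t}[y_t(x)+3\alpha a_t(x)]\le1 .$$

Apply Ville's inequality from each of the $T$ possible starting times. With probability at least $1-\beta$, the sum of $y_t(x)$ over every time interval is at most $\log(T/\beta)/\alpha$.

On this event, (6) shows that a completed phase has regret at most $-2C/\nu+2\alpha\nu n$. The current phase has regret at most $C/\nu+2\alpha\nu n$. If the current phase is not the first, its term $C/\nu$ is cancelled by the negative term of the preceding phase, where $\nu$ was twice as large. So the total regret is at most

$$\frac C{\nu_1}+2\alpha\nu_1T\le C+\sqrt{8\Lambda T},$$

where $\nu_1$ is the initial value of $\nu$. □

### A.4. Proofs of Theorem 2 and Corollary 1

Here $\Lambda\le(m+4)\log(T+1)$, so $192\kappa^{-1}\Lambda\log_2(2T)\le0.96B$ and $48\Lambda/\kappa\le B/8$.

(a) Rounding $\eta$ to the grid changes $\sum_tg_\eta$ by at most one. Since $z\le\psi_{\kappa/4}(z)$, Proposition 2(a) gives $S_n\le0.96B+1\le B$.

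(b) This is Proposition 2(b).

(c) Let $\gamma=\min\{1,72\Gamma^2\kappa/\mu\}$ and $x_\gamma=(1-\gamma)x+\gamma x_0$. This portfolio is $\kappa$-dominant under every $P_t$, by Theorem 1 if $\gamma<1$ and trivially if $\gamma=1$. Applying (b) to $x_\gamma$ gives the first claim.

In the i.i.d. case, take $x$ optimal in (1) and $\mu$ equal to its premium; if the premium is zero, use $x_\gamma=x_0$. Then $x_\gamma$ loses at most $72\Gamma^2\kappa$ in expected return, and $\mathbb E[R_T(x_\gamma)]\le r+1$. For $B\le\sqrt T$ we have $(r+1)/T\le3\bar B/B$.

(d) If $\bar B>T/4$, always play $x_0$. Otherwise take $\kappa=\sqrt{\bar B/T}\le\frac12$ and $h_j=(g_{j/T}-2\kappa)/3$. A dominating $x$ satisfies $3\,\mathbb E_{P_t}[\psi_\kappa(h_j)]\le-2\kappa+\kappa(1+2\kappa)\le0$. Proposition 2 then gives $S_n\le2\kappa T+3\bar B/\kappa+1\le6\sqrt{\bar BT}$, as well as the regret bound.

For the corollary, write $h=g_{j/T}(x_t,\cdot)$. Since $2\alpha\le\kappa/4$,

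$$\mathbb E_P\big[e^{-\alpha\psi_{\kappa/4}(h)}\big]\le1-\alpha\,\mathbb E_P\big[\psi_{\kappa/4}(h)-2\alpha|h|\big]\le e^{-\alpha\mathbb E_P[h]}.$$

By Ville's inequality and a union bound over $j$, with probability at least $1-1/T$,

$$\sum_t\mathbb E_P[g_{j/T}(x_t,\cdot)]\le0.96B+\frac{2\log T}\alpha\le2B-1\qquad\text{for all }j.$$

Convexity in $x$ and rounding of $\eta$ give the first claim. The second follows from (c), because the expected return is linear in $x$. □

### A.5. Proof of Theorem 3

**Part (a).** Apply Proposition 2(a) at the largest grid point not exceeding $\ell$, or use $G_0=0$ if there is none. On every initial segment of epoch $k$, this gives $\sum_tG_\ell(z_t,\xi_t)\le B_k\ell+2/T_k$. By convexity,

$$G_\ell(x_t,\xi_t)\le\theta_k\big[(1-\omega_k)G_\ell(z_t,\xi_t)+\omega_k\chi(\ell)\big].\tag{7}$$

The shortfall added on any such segment is therefore at most $\theta_kb_k(\ell)\le W_k(\ell)/(k+1)^2$. Since $\prod_{k\ge1}(1-(k+1)^{-2})=\frac12$, the slack never falls below $\delta/2$. In particular $\theta_k>0$ and $S_n\le\delta$.

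**Part (b).** Below, constants and the meaning of "large $k$" depend only on $\mathcal X,x_0,\Xi,\delta,\mu,p_-,p_+$. The letter $c$ denotes positive constants that may change from line to line. For large $k$ we have $\kappa_k=k^5\lambda_k$ and $\omega_k=k^2\lambda_k$. The parameter $\Lambda$ of epoch $k$ is $O(k)$, so $B_k=O(k^{-3}/\lambda_k)$.

*Step 1: a lower bound on $\mathbb E|G_\ell|$.* We claim that for $z\in\mathcal Z$ and $\ell\in(0,1]$,

$$\mathbb E_{P_t}|G_\ell(z,\xi)|\ge c\,\|z-x_0\|_1\,\ell^{m+1}.\tag{8}$$

Let $\xi^0$ minimize $\xi^\top x_0$ over $\Xi$, and let $\Xi$ contain a Euclidean ball of radius $\rho\le\frac12$. On the subset $\xi^0+\frac\ell2(\Xi-\xi^0)$ of $\Xi$, the reference returns at most $y_0+\ell/2$. Hence $|G_\ell|\ge\min\{|\xi^\top(z-x_0)|,\ell/2\}$ there.

This subset contains a ball of radius $\rho\ell/2$. Moving from its center in one of the two directions $\pm(z-x_0)$, we find inside it a ball of radius $\rho\ell/8$ on which $|\xi^\top(z-x_0)|\ge\frac{\rho\ell}4\|z-x_0\|_2$. This lower bound is at most $\ell/2$, and the density is at least $p_-$. This proves (8).

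*Step 2: the good event.* Since $x$ dominates under laws with support $\Xi$, the threshold $y_0$ shows that $x\in\mathcal Z$. Let $\gamma_k=72(p_+/p_-)^2\kappa_k/\mu$. For large $k$, Theorem 1 shows that $x^{(k)}:=(1-\gamma_k)x+\gamma_kx_0$ is $\kappa_k$-dominant under every $P_t$. The same margin holds for the rescaled constraints $G_\ell/\ell$.

Let $E_k$ be the event that the following three statements hold, with sums taken over epoch $k$.

1. The decisions $z_t$ satisfy the conclusion of Proposition 2(b) against $x^{(k)}$.
2. $\sum_t\xi_t^\top(x-x_0)\ge\mu T_k/2$.
3. At each grid point $\ell$,
$$\sum_t|G_\ell(z_t,\xi_t)|\ge\tfrac12\sum_t\mathbb E_{P_t}|G_\ell(z_t,\cdot)|-\ell\log(8^kT_k^2).$$

For large $k$, each statement fails with probability at most $8^{-k}$. For the second, use the Azuma–Hoeffding inequality. For the third, note that $e^{-U}\le1-U/2$ for $U=|G_\ell|/\ell\in[0,1]$, and apply Ville's inequality and a union bound.

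*Step 3: slack accumulates away from the floor.* Let $k$ be large and suppose that $E_k$ holds. The first two statements give

$$\sum_t\|z_t-x_0\|_1\ge\sum_t\xi_t^\top(z_t-x_0)\ge\mu T_k/4 .$$

Put $Q_k(\ell):=\kappa_kT_k\ell^{m+1}$. At a grid point, Proposition 2(a), the third statement and (8) give

$$\sum_tG_\ell(z_t,\xi_t)\le B_k\ell-\frac{\kappa_k}4\sum_t|G_\ell(z_t,\xi_t)|\le2B_k\ell-c\,Q_k(\ell).$$

For any $\ell\ge\lambda_k$, rounding down to the grid loses at most a factor $2$ in $\ell$. So the same bound holds, with a smaller $c$ and an added term $1/T_k$.

Because $T_k\lambda_k^{m+2}=1$, for $\ell\ge\lambda_k$ we have $Q_k(\ell)\ge k^5\ell/\lambda_k\ge k^5$. Also $\chi(\ell)=O(\ell^{m+1})$. It follows that

$$b_k(\ell)+b_{k+1}(\ell)=O\big(k^{-3}Q_k(\ell)\big)\qquad\text{uniformly for }\ell\in[\lambda_k,1].\tag{9}$$

Together with (7), this gives

$$\sum_{t\in\text{epoch }k}G_\ell(x_t,\xi_t)\le-c\,\theta_kQ_k(\ell)\qquad\text{for }\ell\in[\lambda_k,1].\tag{10}$$

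*Step 4: the exposure reaches one.* We stay on $E_k$ with $k$ large. For $\ell\ge\lambda_k$, (9) and (10) give

$$\frac{W_{k+1}(\ell)}{(k+2)^2b_{k+1}(\ell)}\ge c\,k\,\theta_k\ge8\theta_k .$$

For $\ell<\lambda_k$ we have $\chi(\ell)=0$, and so $(k+2)^2b_{k+1}(\ell)=O(1/k)\le\delta/2\le W_{k+1}(\ell)$. By (2), $\theta_{k+1}\ge\min\{1,8\theta_k\}$.

Moreover, $\theta_k\ge8^{-k}$ on every path for large $k$, because $W_k\ge\delta/2$ and $b_k=O(2^k)$.

Let $k_0$ be a constant beyond which all the statements for large $k$ apply. Let $\tau\ge k_0$ be the smallest integer such that $E_k$ holds for all $k\ge\tau$. Then $\mathbb P(\tau>k)=O(8^{-k})$, so $N:=4^\tau$ is integrable. The two bounds on $\theta_k$ show that $\theta_k=1$ for all $k\ge2\tau$.

*Step 5: regret.* Fewer than $N$ periods precede epoch $2\tau$, and each contributes at most one to the regret. On any initial segment of an epoch $k\ge2\tau$, the regret against $x$ is at most

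$$(\gamma_k+\omega_k)T_k+O\big(\sqrt{kT_k}+k/\kappa_k\big)=O\big(k^5T_k^{1-1/(m+2)}\big).$$

Period $n$ lies in an epoch with $T_k\le n+1$. Summing over epochs proves (b).

**Part (c).** Here $s>0$. Let $n$ lie in epoch $k+1$, where $k\ge2\tau$. For $\ell\ge\lambda_k$, part (a), (9) and (10) give

$$\sum_{t\le n}G_\ell(x_t,\xi_t)\le\delta-c\,Q_k(\ell)+b_{k+1}(\ell)\le0$$

for large $k$, since $Q_k(\ell)\ge k^5$.

Now consider $\ell<\lambda_k$. Every return in epoch $i$ is at least $y_0+\theta_i\omega_is$. The numbers $\theta_i\omega_i$ are positive, and eventually equal the decreasing sequence $i^2\lambda_i$, which tends to zero. Hence $\min_{i\le k+1}\theta_i\omega_is\ge\lambda_k$ for all sufficiently large $k$. No return has then fallen below $y_0+\ell$, so every term $G_\ell(x_t,\xi_t)$ is nonpositive. Thus $S_n=0$.

**Part (d).** If $v^*(P)>\mathbb E_P[\xi^\top x_0]$, apply (b) to an optimal $x$. Otherwise use (a) at $\eta=1$, which gives $R_n(x_0)\le\delta$. In both cases we obtain the price bound. The strong law of large numbers also shows that the lower limit of the average return is at least $v^*(P)$.

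For the upper limit, let $\hat x_n=\frac1n\sum_{t\le n}x_t$. By (a), convexity and the strong law for bounded martingale differences, almost surely $\limsup_n\mathbb E_P[g_\eta(\hat x_n,\cdot)]\le0$ for all rational $\eta$. Every limit point of $\hat x_n$ is therefore feasible in (1). The same strong law shows that the average realized return differs from $\mathbb E_P[\xi]^\top\hat x_n$ by $o(1)$. □

### A.6. Proof of Theorem 4

In each instance, $\mathcal X$ is the segment from $x_0$ to a portfolio $x^*$ that dominates with premium $\mu>0$. Write $X=\xi^\top x^*$, $Y=\xi^\top x_0$ and $x_t=x_0+\theta_t(x^*-x_0)$. Since $\theta_t$ is independent of $\xi_t$, the price equals $\frac\mu T\,\mathbb E\sum_t(1-\theta_t)$.

**Lemma 1.** *Suppose that, for some $\eta$, the variable $g=g_\eta(x^*,\xi)$ has mean zero and variance $v$, with $Tv\ge64B^2$ and $\mathbb E[g^4]\le Tv^2$. Let $b=\mathbb E[(Y-X)^+;X<\eta]$. Then every rule with $\mathbb E[S_T]\le B$ has price at least $\mu B/(bT)$.*

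**Proof of Lemma 1.** Let $\Sigma=\sum_tg_\eta(x^*,\xi_t)$. Then $\mathbb E[\Sigma^2]=Tv$ and $\mathbb E[\Sigma^4]\le4T^2v^2$. By Hölder's inequality,

$$\mathbb E[\Sigma^+]=\tfrac12\mathbb E|\Sigma|\ge\frac{(\mathbb E[\Sigma^2])^{3/2}}{2(\mathbb E[\Sigma^4])^{1/2}}\ge\tfrac14\sqrt{Tv}\ge2B .$$

On the other hand, (3) gives

$$\Sigma\le S_T+\sum_t(1-\theta_t)(Y_t-X_t)^+\mathbf 1\{X_t<\eta\}.$$

The right side is nonnegative, so it also bounds $\Sigma^+$. Taking expectations yields $2B\le B+b\,\mathbb E\sum_t(1-\theta_t)$. □

**Part (a).** Take $x_0=(1,2,1,\dots,1)/(m+1)$ and $x^*=(2,1,1,\dots,1)/(m+1)$, with density

$$1+\tfrac12\operatorname{sign}(\xi_1-\xi_2)\,\mathbf 1\{\xi_1+\xi_2>1\}.$$

Swapping $\xi_1$ and $\xi_2$ exchanges $X$ and $Y$, so $g_\eta(x^*,\cdot)$ has zero integral over the cube. Also $(\xi_1-\xi_2)\,g_\eta(x^*,\xi)\le0$. Hence $x^*$ dominates, and $\mu>0$.

For $\eta\le1/(m+1)$, the region $\{\min(X,Y)<\eta\}$ lies in $\{\sum_j\xi_j<1\}$, where the density equals one. By symmetry and scaling,

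$$\mathbb E[g]=0,\qquad b=c_1\eta^{m+1},\qquad v=c_2\eta^{m+2},\qquad\mathbb E[g^4]=c_4\eta^{m+4},$$

with positive constants depending only on $m$. Choose $\eta$ so that $Tv=64B^2$. Then $\eta$ is of order $T^{-1/(m+2)}$, and $\mathbb E[g^4]\le Tv^2$ for large $T$. Lemma 1 bounds the price from below by $\mu c_2\eta/(64c_1B)$.

**Part (b).** Let $k=1+\log T$ and $\xi=(X,Y)=(1-U/k,\,1-V/k)$, with $U$ and $V$ independent. Let $V$ have density $ae^{-u}$ on $[1,k]$, and let $U$ have density $a\min\{e^{-u},e^{-2}\}$ on $[3-e,k]$. The same constant $a$ normalizes both densities, and both are log-concave.

The density of $U$ is the larger one on $[3-e,1)$ and the smaller one on $(1,2)$, and the two agree on $[2,k]$. So $X$ dominates $Y$ to first order, and $\mu$ is of order $1/k$.

For $u\in[2,k-1]$ and $\eta=1-u/k$, the variable $kg=(U-u)^+-(V-u)^+$ is a difference of two i.i.d. variables. With universal implied constants,

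$$\mathbb E[g]=0,\qquad v\asymp e^{-u}/k^2,\qquad\mathbb E[g^4]\lesssim e^{-u}/k^4,\qquad b\le\mathbb P(U>u)\lesssim e^{-u}.$$

Choose $u$ so that $Te^{-u}=C_0k^2B^2$, where $C_0$ is a large universal constant. The restriction $1\le B\le c\sqrt T/\log T$ ensures that $u\in[2,k-1]$. Lemma 1 applies and bounds the price from below by a constant times $\frac1k\cdot\frac B{k^2B^2}=\frac1{k^3B}$.

**Part (c).** Let $\xi=(X,Y)$ be uniform on $\{(0,\frac12),(\frac12,0),(1,\frac12)\}$. Then $X$ dominates $Y$ to first order, and $\mu=\frac16$. At $\eta=\frac12$ we have $g_\eta(x_t,\xi_t)=\theta_t\varepsilon_t/2$, where $\varepsilon_t$ equals $1$, $-1$ and $0$ in the three outcomes.

Put $M=\sum_t\theta_t\varepsilon_t$ and $\Sigma=\sum_t\varepsilon_t$. Since $\mathbb E[M]=0$ and $M\le2S_T$, we have $\mathbb E|M|\le4B$. Also $\mathbb E[M^2]\le T$ and $\mathbb E[\Sigma^4]\le\frac43T^2$. By the orthogonality of martingale increments and Hölder's inequality,

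$$\frac23\,\mathbb E\sum_t\theta_t=\mathbb E[M\Sigma]\le(\mathbb E|M|)^{1/2}(\mathbb E[M^2])^{1/4}(\mathbb E[\Sigma^4])^{1/4}\le2\left(\tfrac43\right)^{1/4}B^{1/2}T^{3/4}.$$

The fraction of the optimal gain that the rule earns is $\frac1T\mathbb E\sum_t\theta_t$, which is therefore at most $4(B/\sqrt T)^{1/2}$. □
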